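# A Short Proof of the Characterization Theorem for Divergence-Based Model Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Vassend (2026) that singles out the KL divergence, with coefficient one, as the penalty for model averaging that agrees with optimism-based model selection. The proof applies the agreement condition to models that tie, and reads off the penalty. It needs no comparison of rankings, and it avoids an invalid substitution in the original argument. It works for each fixed number of models from three upward, and a counterexample shows that two models do not suffice. We also give short treatments of the small-sample bound and the convergence result that accompany the theorem.

## 1 INTRODUCTION

A method for averaging models can be turned into a method for selecting one, by forcing it to put all its weight on a single model. Vassend (2026) observes that the induced selection rule can determine the averaging method. His Theorem 3.1 makes this precise. It is the result from which his method is derived, and we regard it as the main theorem of that paper. Our aim is to prove it as simply as possible.

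The setting is as follows. We fit $K$ models to data $y_1,\dots,y_n$ and obtain predictive distributions $p_1,\dots,p_K$. Given new data $\tilde y_1,\dots,\tilde y_n$, write

$$A_k=-\sum_i\log p_k(y_i),\qquad B_k=-\sum_i\log p_k(\tilde y_i)$$

for the in-sample and out-of-sample losses, which we take to be finite. The optimism of model $k$ and its prior weight are

$$op_k=B_k-A_k,\qquad w_k^{op}=\frac{e^{-op_k}}{Z},\qquad Z=\sum_j e^{-op_j}.\tag{1}$$

Optimism-based selection minimizes the *selection score* $A_k+op_k$. Divergence-based weighting minimizes

$$\mathrm{KL}(w\,\|\,w^{op})-\sum_i\log\sum_k w_kp_k(y_i)\tag{2}$$

over probability vectors $w$, where $\mathrm{KL}(w\,\|\,q)=\sum_k w_k\log(w_k/q_k)$. The theorem says that no other analytic $f$-divergence penalty makes (2) agree with optimism-based selection.

Section 2 discusses the original proof and related work. Section 3 states the theorem and explains the new argument. Section 4 treats two companion results, and Section 5 concludes. Appendix A contains the proofs, and Appendix B shows that the argument survives changes of convention.

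## 2 EXISTING CHARACTERIZATION ARGUMENTS

Two lines of earlier work are relevant: the original proof, and characterizations of the logarithm from other axioms.

### 2.1 The Ranking Argument

The only earlier proof we know is that of Vassend (2026, Appendix C.1). For a penalty with generator $f$ and coefficient $c$, it has five steps:

1. Evaluate the objective at the vertices of the simplex.
2. Show by contradiction, inflating the losses of the other models, that agreement of minimizers implies agreement of all pairwise rankings.
3. Vary a real threshold to convert agreement of rankings into the identity $cf(w_j^{op})-cf(w_k^{op})=\log w_k^{op}-\log w_j^{op}$.
4. Put $w_k^{op}=1$ and let $w_j^{op}$ range over $(0,1)$.
5. Extend the resulting formula by analyticity.

We keep steps 1 and 5, and replace steps 2–4 by one example.

Step 4 is not valid as written, since the two weights belong to the same probability vector. Some further input is needed, because the argument never uses a third model and the conclusion is false for two (Proposition 3.2).

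### 2.2 Other Characterizations of the Logarithm

The KL divergence has been characterized among $f$-divergences by coherence of sequential updating (Bissiri and Walker, 2011; Bissiri et al., 2016) and by additivity over products (e.g., McAlinn and Takanashi, 2026). These hypotheses differ from the one considered here, and we do not use the results.

Two devices in our proof are familiar. The first is tailoring the losses to the prior, which is common in arguments about Gibbs posteriors (e.g., Sklaviadis et al., 2026, Appendix A). The second is using a third coordinate to let two probabilities vary independently, as in the characterization of the logarithmic score (Shuford et al., 1966). That characterization also has a two-outcome exception, caused by the symmetry $x\mapsto1-x$. Jiao et al. (2014) review Fischer's treatment of this exception and exhibit several similar ones.

## 3 THE CHARACTERIZATION THEOREM

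### 3.1 The Boundary Condition Determines the Penalty

As in Vassend (2026, Appendix C.1), a *generator* is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ and $f(t)/t\to0$ as $t\to\infty$. Its divergence is

$$F(w,q)=\sum_k w_kf(q_k/w_k),$$

where terms with $w_k=0$ take their limiting value, zero. For a real constant $c$, consider the objective

$$G(w)=cF(w,w^{op})-\sum_i\log\sum_k w_kp_k(y_i).\tag{3}$$

At the vertex $e_k$, which gives all the weight to model $k$, we have $G(e_k)=cf(w_k^{op})+A_k$. The *boundary condition* is

$$\arg\min_k G(e_k)=\arg\min_k\,(A_k+op_k).\tag{4}$$

Vassend imposes (4) in all situations. We need it for only one sample size and one number of models.

**Theorem 3.1** (Vassend, 2026, Theorem 3.1). *Let $f$ be a real analytic generator. Suppose that, for some $n\ge1$ and some $K\ge3$, condition (4) holds for all models and data. Then*

$$cf(x)=-\log x\qquad\text{for all }x>0.$$

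*Thus the penalty $cF$ is the KL divergence with coefficient one, and (3) equals (2).*

The pairs $(c,f)$ and $(c/a,af)$, for $a>0$, give the same objective, so only the product $cf$ can be determined. The separate conclusions "$F=\mathrm{KL}$" and "$c=1$" in the original statement presuppose a scale for $f$. With the usual normalization $f''(1)=1$, both follow at once.

The idea of the proof is to let all models predict the new data equally well. Their selection scores then tie, so the vertices must tie too. This says that $cf(x)+\log x$ takes the same value at every prior weight, and so it is constant. Appendix A.1 gives the complete proof.

### 3.2 Two Models Do Not Suffice

The requirement $K\ge3$ cannot be weakened.

**Proposition 3.2.** *The function*

$$f(x)=-\log x+\tfrac14\log(1-x+x^2)$$

*is a real analytic generator. With $c=1$ and $K=2$, it satisfies (4) for all models and data, yet its divergence is not a multiple of the KL divergence.*

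## 4 TWO COMPANION RESULTS

Vassend also describes the method's behavior in small and large samples. These results are independent of Theorem 3.1, and they too have short proofs. We do not revisit his sub-Gaussian bounds (his Theorems 3.2 and 3.3).

In this section all observations are i.i.d. from a distribution $Q$, and $\mathrm E$ averages over new data with the fitted models held fixed. Put $R(w)=\mathrm E[-\log\sum_k w_kp_k(y)]$, and assume that each $R_k=R(e_k)$ is finite.

### 4.1 The Small-Sample Bound

**Theorem 4.1** (Vassend, 2026, Theorem 3.4). *Suppose every $A_k>0$. Put $m=\min_k B_k/A_k$ and $\phi=\log\frac1K\sum_k\mathrm E[e^{nR_k-B_k}]$, and let $\delta\in(0,1]$. With probability at least $1-\delta$, if $m>1$ then for all $w$,*

$$nR(w)\le\frac{m}{m-1}\big(\mathrm{KL}(w\,\|\,w^{op})-\log Z\big)-\frac1{m-1}\sum_kw_k\log w_k+\log\frac K\delta+\phi.\tag{5}$$

The original proof introduces an in-sample Jensen gap, bounds it and eliminates it. We instead bound each $B_k$ directly by a multiple of $op_k$. The rest is the standard PAC-Bayesian combination of Markov's and Jensen's inequalities (see, e.g., Germain et al., 2016), which we write out.

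### 4.2 The Convergence Result

**Theorem 4.2** (cf. Vassend, 2026, Theorem 3.5). *Let $p_1^*,\dots,p_K^*$ be fixed distributions with each $\log p_k^*$ integrable under $Q$, and put $d_n=\sum_k|\log p_k-\log p_k^*|$. Suppose that*

$$\frac1n\sum_i d_n(y_i),\qquad\frac1n\sum_i d_n(\tilde y_i),\qquad\mathrm E[d_n(y)]\tag{6}$$

*tend to zero in probability. Then for each $w$,*

$$\frac1n\Big(\sum_kw_k\log w_k+\sum_kw_kop_k-\sum_i\log\sum_kw_kp_k(y_i)\Big)-R(w)\xrightarrow{P}0.\tag{7}$$

The scaling in (7) is the one used in Vassend's proof. The third condition in (6) replaces his assumption that the relevant integrals are finite. It follows from the second condition if the $d_n$ share an integrable upper bound. Finiteness alone is not enough, as Appendix A.4 shows.

## 5 CONCLUSION

A penalty that agrees with optimism-based selection must be indifferent between models that the selection rule cannot separate. With at least three models, this indifference fixes the penalty's generator on $(0,1]$, and analyticity fixes the rest.

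## A PROOFS OF THEOREMS

### A.1 Proof of Theorem 3.1 (the characterization theorem)

Put $g(x)=cf(x)+\log x$. We must show that $g=0$.

Fix $x\in(0,\frac12)$. Since $K\ge3$, there is a positive probability vector $q$ with $q_1=x$ and $q_2=\frac12$. Let every $y_i$ be $0$ and every $\tilde y_i$ be $1$. Let model $k$ consist of the single distribution on $\{0,1,2\}$ with

$$p_k(0)=\varepsilon q_k^{-1/n},\qquad p_k(1)=\varepsilon,$$

where $\varepsilon>0$ is small enough to leave positive mass for the outcome $2$. Then $op_k=-\log q_k$, so $w^{op}=q$, and

$$A_k+op_k=-n\log\varepsilon,\qquad G(e_k)=g(q_k)-n\log\varepsilon.$$

Every $k$ minimizes the first expression, so by (4) every $k$ minimizes the second. Hence $g(x)=g(\frac12)$.

The analytic function $g$ is therefore constant on $(0,\frac12)$, and so on all of $(0,\infty)$. Its value is $g(1)=0$. ∎

### A.2 Proof of Proposition 3.2

Let $u=1-x+x^2=\frac34x^2+(1-\frac x2)^2$. Since $u>0$, the function $f$ is analytic, and clearly $f(1)=0$ and $f(t)/t\to0$. It is convex because

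$$f''(x)=\frac1{x^2}+\frac{3-2u}{4u^2}\ge\frac1{x^2}-\frac1{2u}\ge\frac1{3x^2}.$$

For any generator and any $K$, (1) gives

$$G(e_k)=(A_k+op_k)+\log Z+g(w_k^{op}),\qquad\text{where } g=cf+\log.\tag{8}$$

Here $g(x)=\frac14\log(1-x(1-x))=g(1-x)$. For $K=2$, the last term of (8) is therefore the same for both models, and (4) holds.

At a vertex whose prior weight is $x$, the ratio $F/\mathrm{KL}$ equals $1-g(x)/\log x$. This tends to $1$ as $x\to0$ but differs from $1$ at $x=\frac12$, so it is not constant. ∎

### A.3 Proof of Theorem 4.1

We may assume $\phi<\infty$. By Markov's inequality, $\sum_ke^{nR_k-B_k}\le Ke^\phi/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality gives, for every $w$,

$$\sum_{k:\,w_k>0}w_k\log\frac{e^{nR_k-B_k}}{w_k}\le\log\sum_ke^{nR_k-B_k}\le\log\frac K\delta+\phi.$$

Jensen's inequality also gives $R(w)\le\sum_kw_kR_k$. If $m>1$, then $A_k\le B_k/m$ gives $B_k\le\frac m{m-1}op_k$. Together these yield

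$$nR(w)\le\frac m{m-1}\sum_kw_kop_k+\sum_kw_k\log w_k+\log\frac K\delta+\phi.$$

This is (5), because $\sum_kw_kop_k=\mathrm{KL}(w\,\|\,w^{op})-\log Z-\sum_kw_k\log w_k$. ∎

### A.4 Proof of Theorem 4.2

Put $\ell_w=-\log\sum_kw_kp_k$ and $\ell_w^*=-\log\sum_kw_kp_k^*$. Averaging the inequalities $e^{-d_n}p_k^*\le p_k\le e^{d_n}p_k^*$ with weights $w_k$ gives $|\ell_w-\ell_w^*|\le d_n$. Also, $\ell_w^*$ is integrable, since $|\ell_w^*|\le\max_k|\log p_k^*|$.

By (6) and the law of large numbers for $\ell_w^*$, the three quantities

$$\frac1n\sum_i\ell_w(y_i),\qquad\frac1n\sum_i\ell_w(\tilde y_i),\qquad R(w)$$

all converge in probability to $\mathrm E[\ell_w^*(y)]$. Taking $w=e_k$ shows that $op_k/n\to0$ in probability. Since $|\sum_kw_k\log w_k|\le\log K$, (7) follows. ∎

It remains to justify the two remarks after the theorem. If the $d_n$ share an integrable upper bound, the second quantity in (6) is uniformly integrable, so its unconditional mean tends to zero. The third quantity has the same mean, so it tends to zero in probability.

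To see that finiteness is not enough, take $K=1$, $Q$ uniform on $[0,1]$, and $p_1^*=1$. For $n\ge2$, let the density $p_1$ equal $e^{-n^2}$ on $[0,n^{-2}]$ and be constant elsewhere. That constant tends to $1$, and with probability at least $1-2/n$ both samples avoid $[0,n^{-2}]$. Hence the first two quantities in (6) and the normalized objective in (7) tend to zero in probability. All the integrals are finite, but $R_1\to1$, so (7) fails.

## B ROBUSTNESS CHECKS

The proof in Appendix A.1 is complete as it stands. Here we check that it adapts to three variations of the hypotheses.

**Ties.** Suppose (4) is required only when the selection score has a unique minimizer. In Appendix A.1, replace $\varepsilon$ by $\varepsilon e^{\eta/n}$ in model 1 alone, with $\eta>0$ small. The prior is unchanged, while the selection score and vertex value of model 1 both fall by $\eta$. Model 1 is now the unique winner, so $g(x)-\eta\le g(\frac12)$. Let $\eta\to0$, and then repeat with model 2. This gives $g(x)=g(\frac12)$ again.

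**Analyticity.** Replace $\frac12$ in Appendix A.1 by an arbitrary $z\in(0,1)$, and take $x<1-z$. This shows that $g$ is constant on every interval $(0,1-z)$, and hence on $(0,1)$. A convex $f$ is continuous at $1$, so the constant is zero. The converse follows from (8). Thus, for any generator and any $K\ge3$, *condition (4) holds for all models and data if and only if $cf=-\log$ on $(0,1]$.*

Some assumption is needed to go beyond $x=1$. The generator equal to $-\log x$ for $x\le1$ and to $1/x-1$ for $x\ge1$ satisfies (4) with $c=1$.

**Slope at infinity.** Suppose we allow $L=\lim_{t\to\infty}f(t)/t$ to be nonzero, with the usual convention $0f(q/0)=qL$. If $L$ is finite, then $f(t)-L(t-1)$ is a generator with the same divergence, and Theorem 3.1 applied to it gives $cF=\mathrm{KL}$. If $L=\infty$ and $c\ne0$, all vertices have the same infinite value, so (4) fails whenever one model is strictly best.
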